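\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand\cB{\mathcal{B}}
\newcommand\cF{\mathcal{F}}
\newcommand\cL{\mathcal{L}}
\newcommand\cR{\mathcal{R}}
\newcommand\cT{\mathcal{T}}
\newcommand\cU{\mathcal{U}}
\newcommand\CC{\mathbb{C}}
\newcommand\TT{\mathbb{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof.~}}{\hfill$\Box$\par\medskip}
\newenvironment{remark}{\noindent{\em Remark.~}}{\par\medskip}

\begin{document}
\title{Nonexpansive recursions for balanced realizations of lossless systems
and the tangential Schur algorithm}
\author{Claude}
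\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suitably normalized steps of the tangential Schur algorithm act on balanced
realizations of complex discrete-time lossless systems by multiplication with
fixed unitary matrices, so they do not amplify perturbations. This paper
establishes converse results. Let $\Theta$ be a rational $J$-inner function of
any degree $d$, with poles anywhere, and let $\cT_\Theta$ be its linear
fractional transformation. We consider all mappings, linear or not, that
compute a unitary realization of order $n+d$ of $\cT_\Theta(G)$ from a balanced
realization of order $n$ of $G$. Their least condition number in the trace norm
is $(1+\|E\|)/(1-\|E\|)$, where $E$ is an explicit strict contraction attached
to $\Theta$. In a Schatten $q$-norm with $1\le q<\infty$, a condition number of
at most one is achievable exactly when $E=0$, and exactly when $\cT_\Theta$ is
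given by a unitary product. For $1<q<\infty$ the linear fractional form need not
be assumed. Suppose that a mapping from the $p\times p$ lossless functions of
degree $n$ to those of degree $m$ has nonzero determinant winding and can be
computed on balanced realizations with condition number at most one. If
$(n,p)\ne(1,1)$, then it is a normalized linear fractional transformation, up to
transposition, conjugation and an inner change of variable.
\end{abstract}

\section{Introduction}

Lossless (stable all-pass) transfer functions of a fixed McMillan degree form a
manifold which serves as a search space in rational approximation and system
identification. Charts for it are provided by the tangential Schur algorithm
\cite{ABG}. One step of this algorithm describes the solutions of an
interpolation problem as the values of a linear fractional transformation
$\cT_\Theta$, where $\Theta$ is $J$-inner. The interpolation data leave a
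constant $J$-unitary right factor of $\Theta$ undetermined.

On the state-space side, a lossless function of size $p$ and degree $n$ is
represented by a unitary matrix $R$ of size $p+n$, its balanced realization
matrix. Given unitary matrices $U$ and $V$ of size $p+d$, the formula
\begin{equation}\label{product}
 \Lambda_{U,V}(R)=\mat{V&0\\0&I_n}\mat{I_d&0\\0&R}\mat{U^*&0\\0&I_n}
\end{equation}
produces a unitary realization of order $n+d$, and it induces a mapping
$\cF_{U,V}$ on lossless functions. Building on the scalar results of \cite{HP},
Hanzon, Olivi and Peeters related the two constructions for $d=1$. Their main
theorem \cite[Thm.~6.4]{HOP} concerns a function $\Theta$ of degree one which is
analytic on the closed unit disk. It says that $\cT_\Theta=\cF_{U,V}$ forces
$\Theta$ to be a specific function $\widehat\Theta(u,v,w)$ times a block diagonal
unitary matrix, and it gives $U$ and $V$. The resulting canonical forms are
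studied in \cite{PHO}; see also \cite{FKK} for the scalar case.

The closest later work known to us is that of Marmorat and Olivi \cite{MO}. For
Nudelman interpolation data of any degree $d$, where the poles of $\Theta$ lie on
one side of the unit circle, they construct a right factor for which a formula
of type (\ref{product}) holds. They also show that $\cF_{U,V}$ is a linear
fractional transformation when an associated matrix pencil is regular. The
algebra behind such formulas is that of the Arov--Grossman description of the
unitary extensions of an isometry \cite{AG,Kh}, and the corresponding
normalization of $\Theta$ is associated with the name of Arov; see \cite{DEY}.

In \cite{HOP} and \cite{MO} the form (\ref{product}) is postulated, the motive
being its good numerical behavior. In this paper we show that this behavior by
itself implies the conclusion of \cite[Thm.~6.4]{HOP}. We allow arbitrary
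mappings on realization matrices, and we measure their condition number
$\kappa_q$ with respect to perturbations of $R$ within the unitary group, in the
Schatten $q$-norm ($q=2$ is the Frobenius norm). The theorem is strengthened in
two stages.

First, the restrictions on the degree and the poles of $\Theta$ are removed, and
the hypothesis $\cT_\Theta=\cF_{U,V}$ is weakened. It suffices that, for a single
$n$ and a single $q\in[1,\infty)$, unitary realizations of order $n+d$ can be
computed with $\kappa_q\le1$. For every $\Theta$ we also find the least possible
value of $\kappa_1$ (Theorem \ref{mainLFT}). Second, for $1<q<\infty$ and
$(n,p)\ne(1,1)$, the assumption that the mapping is linear fractional is removed
as well. Among mappings between lossless functions of fixed degrees, it is
replaced by a winding condition on the determinant (Theorem \ref{main}). This
condition holds automatically for continuous bijective parametrizations of the
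solutions of a Schur step. Thus, for these $q$, $n$ and $p$, the parametrization
of \cite{HOP} is the only one with $\kappa_q\le 1$, up to obvious symmetries
(Corollary \ref{schurstep}).

Section \ref{prelim} fixes the terminology. Sections \ref{feedback} and
\ref{lft} treat unitary products and linear fractional transformations. Their
algebraic content is a rational version of the constructions in \cite{AG,Kh,MO},
for which we claim no novelty; the new result there is Proposition
\ref{condition}. Section \ref{rigid} contains the main tool, a rigidity theorem
for nonexpansive mappings between unitary groups of different sizes. It is in
the spirit of the uniqueness theorems of DeTurck, Gluck and Storm \cite{DGS} for
Lipschitz minimizers in a homotopy class. Related results concern isometries of
a unitary group onto itself \cite{Mol} and nonexpansive mappings of rank-one
projections \cite{MS}. The two main theorems are proved in Section
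\ref{connection} and applied to the Schur algorithm in Section \ref{schur}.

\section{Preliminaries}\label{prelim}

All matrices are complex and all transfer functions are rational. We write $\TT$
for the unit circle, $\cU_N$ for the unitary group, $\|\cdot\|$ for the Euclidean
and spectral norms, and $\deg$ for the McMillan degree, a pole at infinity
included.

\bigskip\noindent\emph{Lossless functions and balanced realizations.}

\smallskip\noindent
A square matrix function is \emph{lossless} if it is contractive for $|z|>1$ and
unitary on $\TT$; it is \emph{inner} if the same holds with $|z|<1$. Let
$\cL^p_n$ be the set of $p\times p$ lossless functions of degree $n$, and let
$\cL^p=\bigcup_n\cL_n^p$. A realization matrix of order $n$ and its transfer
function are written as
\[
 R=\mat{D&C\\B&A},\qquad G_R(z)=D+C(zI_n-A)^{-1}B .
\]
We use the following facts \cite[Prop.~3.2]{HOP}. If $R$ is unitary, then $G_R$
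is lossless, and $R$ is minimal if and only if $A$ has no eigenvalue on $\TT$.
The minimal unitary realization matrices are the \emph{balanced} ones; they form
an open set $\cB^p_n\subset\cU_{p+n}$. Every $G\in\cL_n^p$ has a realization
$R\in\cB_n^p$, which is unique up to
\begin{equation}\label{orbit}
 R\mapsto \widehat TR\widehat T^*,\qquad \widehat T=\diag(I_p,T),\quad T\in\cU_n .
\end{equation}
If $R$ is unitary and $Ax=\zeta x$ with $\zeta\in\TT$, then $Cx=0$, so that
$(0,x)$ is an eigenvector of $R$. Splitting off these eigenvectors leaves a
minimal realization. Hence
\begin{equation}\label{degree}
 \deg G_R=n-\sum_{\zeta\in\TT}\dim\ker(\zeta I_n-A),\qquad R\in\cU_{p+n}.
\end{equation}

\begin{lemma}\label{avoid}
Let $N=p+n$ and let $\gamma:[0,1]\to\cU_N$ be a smooth path. For almost every
$W\in\cU_N$ the path $W\gamma$ lies in $\cB_n^p$. In particular, $\cB_n^p$ is
dense in $\cU_N$.
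\end{lemma}
\begin{proof}
We may assume $n\ge1$. A unitary $R$ lies outside $\cB_n^p$ if and only if it
has an invariant line $\ell\subset\{0\}\oplus\CC^n$. The pairs $(R,\ell)$ form a
bundle over $\CC P^{n-1}$ with fiber $\cU_1\times\cU_{N-1}$, of real dimension
$2(n-1)+1+(N-1)^2=N^2-2p$. The exceptional matrices $W=R\gamma(t)^*$ thus lie in
a smooth image of a manifold of dimension $N^2-2p+1<\dim\cU_N$.
\end{proof}

The set $\cL_n^p$, with the topology of uniform convergence on $\TT$, is a
manifold \cite{ABG}, and $R\mapsto G_R$ is continuous on $\cB_n^p$. Suppose that
$G_k,G\in\cL_n^p$ and that $G_k(z)\to G(z)$ for all large $|z|$. Any limit point
in the compact group $\cU_{p+n}$ of balanced realizations of the $G_k$ realizes
$G$, so it lies in $\cB_n^p$. It follows that $G_k\to G$ in $\cL_n^p$. It also
follows that a mapping defined on $\cL_n^p$ is continuous as soon as its
composition with $R\mapsto G_R$ is. An example is
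\[
 \delta:\cL_n^p\to\TT,\qquad \delta(G_R)=\det R\quad(R\in\cB_n^p).
\]
Since $\delta(\diag(e^{it},I_{p-1})G)=e^{it}\delta(G)$, the function $\delta$ has
no continuous logarithm.

Let $\Sigma$ consist of the four involutions $X\mapsto X$, $X^\top$, $\overline X$,
$X^*$, written as $X\mapsto X^\sigma$. For $G=\sum G_kz^{-k}$ we put
$G^\sigma=\sum G_k^\sigma z^{-k}$. Each $\sigma\in\Sigma$ preserves $\cB_n^p$, and
$G_{R^\sigma}=(G_R)^\sigma$.

\bigskip\noindent\emph{$J$-inner functions.}

\smallskip\noindent
Let $J=\diag(I_p,-I_p)$. A function $\Theta$ of size $2p$ is \emph{$J$-inner} if,
away from its poles, $\Theta^*J\Theta-J$ is $\le0$ for $|z|<1$, zero on $\TT$ and
$\ge0$ for $|z|>1$. With the conventions of \cite{HOP}, we set
\[
 \Theta=\mat{\Theta_1&\Theta_2\\\Theta_3&\Theta_4},\qquad
 \cT_\Theta(G)=(\Theta_4G+\Theta_3)(\Theta_2G+\Theta_1)^{-1}.
\]
Then $\cT_\Theta$ maps $\cL^p$ injectively into itself, and
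$\cT_{\Theta\Psi}=\cT_\Theta\circ\cT_\Psi$. If $M$ is constant and $J$-unitary
($M^*JM=J$), then $\cT_M$ is a bijection of each $\cL_n^p$
\cite[Sect.~4]{HOP}. Every such $M$ is of the form $H(E)\diag(P,Q)$ with
$P,Q\in\cU_p$, $\|E\|<1$ and
\[
 H(E)=\mat{(I-EE^*)^{-1/2}&0\\0&(I-E^*E)^{-1/2}}\mat{I&E\\E^*&I};
\]
moreover $H(E)^{-1}=H(-E)$ \cite[Thm.~1.2]{Dym}. For contractions $X$, $Y$, and
with $\Delta(X)=M_2X+M_1$, the relation $M^*JM=J$ gives
\begin{equation}\label{moebius}
 I-\cT_M(Y)^*\cT_M(X)=\Delta(Y)^{-*}(I-Y^*X)\Delta(X)^{-1}.
\end{equation}
Thus $\cT_M$ permutes the contractive matrices, and also the unitary ones.

\bigskip\noindent\emph{Implementations and condition numbers.}

\smallskip\noindent
The Schatten norm $\|X\|_q$, $1\le q\le\infty$, is the $\ell^q$-norm of the
singular values of $X$. The \emph{condition number} of a mapping
$\Lambda:\cB_n^p\to\cU_{N'}$ is
\[
 \kappa_q(\Lambda)=\sup_{R\in\cB_n^p}\ \limsup_{R'\to R}\
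 \frac{\|\Lambda(R')-\Lambda(R)\|_q}{\|R'-R\|_q}\ \in[0,\infty].
\]
If it is finite, then $\Lambda$ is continuous.

\begin{definition}
(i) An \emph{implementation of order $m$} of a mapping $\cF:\cL_n^p\to\cL^p$ is
any mapping $\Lambda:\cB_n^p\to\cU_{p+m}$ such that $G_{\Lambda(R)}=\cF(G_R)$ for
all $R$.\\
(ii) A mapping $\cF:\cL_n^p\to\cL_m^p$ is \emph{essential} if it is continuous and
$\delta\circ\cF$ has no continuous logarithm, that is, if $\delta\circ\cF$ has
nonzero winding number along some loop.
\end{definition}

\section{Unitary products and feedback connections}\label{feedback}

A \emph{unitary product} is a mapping $\cU_N\to\cU_{N'}$ of the form
$X\mapsto V\diag(I_{N'-N},X)U^*$ with fixed $U,V\in\cU_{N'}$. It is an isometry
in every Schatten norm and it multiplies determinants by a constant. Formula
(\ref{product}) is a special case. In this section we describe the effect of
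unitary products on transfer functions, following Arov and Grossman \cite{AG}.

Let $S=[S_{ij}]$ be lossless, with $S_{11}$ of size $p\times p$ and $S_{22}$ of
size $N\times N$, and let $\|S_{22}(\infty)\|<1$. Its \emph{Redheffer
transformation} is
\[
 \cR_S(X)=S_{11}+S_{12}X(I_N-S_{22}X)^{-1}S_{21},\qquad X\in\cL^N .
\]
If $S_{22}(\infty)=0$, a unitary realization matrix $K$ of $S$, of order $m$, has
the form below, and we attach to it a mapping $\Lambda_K$:
\begin{equation}\label{K}
 K=\mat{D_{11}&D_{12}&C_1\\D_{21}&0&C_2\\B_1&B_2&A_0},\qquad
 \Lambda_K(X)=\mat{D_{11}&C_1\\B_1&A_0}+\mat{D_{12}\\B_2}X\mat{D_{21}&C_2}.
\end{equation}

\begin{lemma}\label{AG}
(i) The unitary products $\cU_N\to\cU_{p+m}$ are precisely the mappings
$\Lambda_K$ with $K$ unitary as in (\ref{K}). The transfer function of
$\Lambda_K(X)$ is $\cR_S(X)$, where $S$ is the transfer function of $K$.\\
(ii) If $\Lambda_K(X)$ is minimal for some $X\in\cU_N$, then $K$ is minimal. If
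$K$ is minimal, then for all $X\in\cU_N$,
\[
 \deg\cR_S(X)=m-\sum_{\zeta\in\TT}\dim\ker(I_N-S_{22}(\zeta)X).
\]
\end{lemma}
\begin{proof}
(i) Write $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$, where $U_2$ and $V_2$ have $N$
columns. The unitary product is $X\mapsto Z+V_2XU_2^*$ with $Z=V_1U_1^*$. The
matrix
\[
 \mat{Z&V_2\\U_2^*&0}
\]
is unitary, and reordering its blocks gives $K$. Conversely, if this matrix is
unitary, then $U_2$ is an isometry and $ZU_2=0$. Complete $U_2$ to a unitary
matrix $[U_1\ U_2]$ and put $V_1=ZU_1$. Then $Z=V_1U_1^*$ and
$V_1V_1^*+V_2V_2^*=ZZ^*+V_2V_2^*=I$, as required. Finally, $\Lambda_K(X)$
describes the system obtained from $K$ by feeding the second output back into
the second input through $X$, and this system has transfer function $\cR_S(X)$.

(ii) The state matrix of $\Lambda_K(X)$ is $A_X=A_0+B_2XC_2$. If $K$ is not
minimal, then $A_0x=\zeta x$ and $C_2x=0$ for some $x\neq0$ and $\zeta\in\TT$,
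whence $A_Xx=\zeta x$. If $K$ is minimal and $\zeta\in\TT$, then
$\ker(\zeta I-A_X)=\ker(I-(\zeta I-A_0)^{-1}B_2XC_2)$. This space has the same
dimension as the kernel of $I-C_2(\zeta I-A_0)^{-1}B_2X=I-S_{22}(\zeta)X$. Now
apply (\ref{degree}).
\end{proof}

\begin{proposition}\label{subst}
Let $S\in\cL_d^{2p}$ satisfy $S_{22}(\infty)=0$, and let $b$ be a scalar inner
function with $b(0)=0$. Put $S^b=\diag(S,b^{-1}I_n)$, where $b^{-1}=1/b$, and
partition it with $N=p+n$. Then for $R\in\cB_n^p$ and $G=G_R$,
\begin{align}
 \cR_{S^b}(R)&=\cR_S(G\circ b),\label{substid}\\
 \deg\cR_S(G\circ b)&=d+n\deg b-\sum_{\zeta\in\TT}
   \dim\ker\bigl(I_p-S_{22}(\zeta)G(b(\zeta))\bigr).\label{substdeg}
\end{align}
The mapping $G\mapsto\cR_S(G\circ b)$ on $\cL_n^p$ has an implementation of order
$d+n\deg b$ which is a unitary product.
\end{proposition}
\begin{proof}
The function $S^b$ is lossless of degree $d+n\deg b$, and
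$S^b_{22}=\diag(S_{22},b^{-1}I_n)$ vanishes at infinity. For $|z|\ge1$ the
equation
\[
 (I_N-S^b_{22}R)\mat{e_1\\e_2}=\mat{y\\0}
\]
is equivalent to $e_2=(bI_n-A)^{-1}Be_1$ and $(I_p-S_{22}\,G\circ b)e_1=y$, and
then $De_1+Ce_2=(G\circ b)e_1$. This proves (\ref{substid}). With $y=0$ it shows
that $I_N-S^b_{22}(\zeta)R$ and $I_p-S_{22}(\zeta)G(b(\zeta))$ have kernels of
equal dimension. The rest is Lemma \ref{AG}, applied to a balanced realization
of $S^b$.
\end{proof}

\begin{corollary}\label{FUV}
Every mapping $\cF_{U,V}$ equals $\cR_S$ for some $S\in\cL^{2p}$ with
$S_{22}(\infty)=0$. Conversely, if $S\in\cL_d^{2p}$ and $S_{22}(\infty)=0$, then
$\cR_S=\cF_{U,V}$ for some $U,V\in\cU_{p+d}$.
\end{corollary}
\begin{proof}
Let $K_0$, with transfer function $S$, correspond to the unitary product
$X\mapsto V\diag(I_d,X)U^*$ on $\cU_p$. The matrix $K$ which corresponds to
(\ref{product}) is the direct sum of $K_0$ and the realization
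$\left[\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right]$ of $z^{-1}I_n$. By
(\ref{substid}) with $b(z)=z$, the transfer function of $\Lambda_{U,V}(R)$ is
$\cR_S(G_R)$. For the converse, let $K_0$ be a balanced realization of $S$ and
construct $U$, $V$ as in Lemma \ref{AG}.
\end{proof}

We also need to know how much of $S$ is determined by $\cR_S$.

\begin{lemma}\label{unique}
Let $S,S'\in\cL^{p+N}$, with $\|S_{22}(\infty)\|<1$, $\|S'_{22}(\infty)\|<1$,
$S_{12}\not\equiv0$ and $S_{21}\not\equiv0$. If $\cR_S=\cR_{S'}$ on $\cU_N$, then
$S_{11}=S'_{11}$, $S_{22}=S'_{22}$ and $S_{12}XS_{21}=S'_{12}XS'_{21}$ for all
$X\in\CC^{N\times N}$. In particular $\cR_S=\cR_{S'}$ on $\cL^N$.
\end{lemma}
\begin{proof}
Fix $z$ so large that $S_{22}(z)$ and $S_{22}'(z)$ are strict contractions and
$S_{12}(z)$ and $S_{21}(z)$ are nonzero. Replace $X\in\cU_N$ by $\eta X$,
$\eta\in\TT$, and compare the coefficients of $1$, $\eta$ and $\eta^2$:
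\[
 S_{11}=S_{11}',\qquad S_{12}XS_{21}=S'_{12}XS'_{21},\qquad
 S_{12}XS_{22}XS_{21}=S'_{12}XS'_{22}XS'_{21}.
\]
A polynomial identity in the entries of $X$ that holds on $\cU_N$ holds for all
$X$. Using the second identity with $XS_{22}'X$ in place of $X$, we get
$S_{12}X(S_{22}-S'_{22})XS_{21}=0$. For $X=xy^\top$ this reads
\[
 (S_{12}x)\,\bigl(y^\top(S_{22}-S_{22}')x\bigr)\,(y^\top S_{21})=0 .
\]
The outer factors are nonzero polynomials in $(x,y)$, so the middle one vanishes
identically. The identities hold for all large $z$, hence as identities of
rational functions.
\end{proof}

\section{Linear fractional transformations and their conditioning}\label{lft}

The passage from $\cT_\Theta$ to a Redheffer transformation is made by the
classical Potapov--Ginzburg transform (see \cite{Dym}):
\begin{equation}\label{PG}
 S=\mat{\Theta_3\Theta_1^{-1}&\Theta_4-\Theta_3\Theta_1^{-1}\Theta_2\\
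        \Theta_1^{-1}&-\Theta_1^{-1}\Theta_2}.
\end{equation}

\begin{lemma}\label{PGlemma}
Formula (\ref{PG}) is a bijection from the $J$-inner functions onto the functions
$S\in\cL^{2p}$ with $\det S_{21}\not\equiv0$. It satisfies $\deg S=\deg\Theta$,
$\|S_{22}(\infty)\|<1$ and $\cT_\Theta=\cR_S$. For $\zeta\in\TT$, the following
are equivalent: $\Theta$ is analytic at $\zeta$; $S_{21}(\zeta)$ is invertible;
$\|S_{22}(\zeta)\|<1$.
\end{lemma}
\begin{proof}
On $\TT$ we have $\Theta_1^*\Theta_1=I+\Theta_3^*\Theta_3$, so $\Theta_1$ is
invertible. Formula (\ref{PG}) means that
\[
 \mat{y_1\\y_2}=S\mat{x_1\\x_2}\iff\mat{x_1\\y_1}=\Theta\mat{y_2\\x_2},
\]
and this also determines $\Theta$ from $S$ when $\det S_{21}\not\equiv0$. The
quadratic forms of $I-S^*S$ and $\Theta^*J\Theta-J$ both equal
$\|x_1\|^2+\|x_2\|^2-\|y_1\|^2-\|y_2\|^2$, which gives the bijection. Setting
$x_2=Gy_2$ gives $\cT_\Theta=\cR_S$.

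The degree of a rational matrix is the sum, over the Riemann sphere, of the
largest pole order among its minors, the empty minor $1$ included
\cite[Sect.~6.5]{Kai}. Up to sign, the minors of $\Theta$ and of $S$ are the
maximal minors of $\left[\begin{smallmatrix}I\\\Theta\end{smallmatrix}\right]$ and
of $\left[\begin{smallmatrix}I\\S\end{smallmatrix}\right]$. After a permutation of
rows these two matrices have the same column space. Their maximal minors
therefore differ by a common scalar rational factor, which has as many zeros as
poles. So the degrees agree.

The function $S$ is analytic on $\TT$, $\Theta_1=S_{21}^{-1}$, and no other inverse
occurs in the expression of $\Theta$ through $S$. Together with
$S_{21}S_{21}^*+S_{22}S_{22}^*=I$ on $\TT$, this proves the equivalences. Hence
$\|S_{22}\|<1$ on $\TT$ except at finitely many points, and the mean value
$S_{22}(\infty)$ is a strict contraction.
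\end{proof}

We put
\[
 E(\Theta)=(\Theta_1^{-1}\Theta_2)(\infty)=-S_{22}(\infty)
\]
and call $\Theta$ \emph{normalized} if $E(\Theta)=0$. For $u,v\in\CC^p$ and
$w\in\CC$ with $\|u\|=1$, $\|v\|<1$ and $|w|<1$, the function singled out in
\cite{HOP} is
\[
 \widehat\Theta(u,v,w)=H(uv^*)\mat{I_p-(1-b_w)uu^*&0\\0&I_p}H(\overline wuv^*),
 \qquad b_w(z)=\frac{z-w}{1-\overline wz}.
\]

\begin{lemma}\label{normalize}
Let $\Theta$ be $J$-inner and $E=E(\Theta)$. Then $\Theta_0=\Theta H(-E)$ is
normalized. For a constant $J$-unitary $M$, the function $\Theta_0M$ is normalized
if and only if $M=\diag(P,Q)$ with $P,Q\in\cU_p$. The function
$\widehat\Theta(u,v,w)$ is normalized.
\end{lemma}
\begin{proof}
From the first block row of $\Theta M$ we read off
$E(\Theta M)=(M_1+EM_3)^{-1}(M_2+EM_4)$; the inverse exists because
$\|M_3M_1^{-1}\|<1$. For $M=H(-E)$ we have $M_2=-EM_4$. Likewise
$E(\Theta_0M)=M_1^{-1}M_2$, which vanishes exactly when $M$ is block diagonal.
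For the product of the first two factors of $\widehat\Theta$, the quotient
$\Theta_1^{-1}\Theta_2$ is $uv^*/b_w$, with value $-\overline wuv^*$ at infinity.
The third factor is therefore the normalizing one.
\end{proof}

The next result shows that $\|E(\Theta)\|$ governs the conditioning of every
implementation of $\cT_\Theta$ of the natural order.

\begin{proposition}\label{condition}
Let $\Theta$ be $J$-inner of degree $d$, let $E=E(\Theta)$, $n\ge0$, $N=p+n$, and
put $k=(1+\|E\|)/(1-\|E\|)$. Consider the implementations of order $n+d$ of
$\cT_\Theta$ on $\cL_n^p$.\\
(i) There is one, $\Lambda_\Theta$, with $\kappa_q(\Lambda_\Theta)=k$ for all
$1\le q\le\infty$. It extends smoothly to $\cU_N$, and $\det\Lambda_\Theta$ has no
continuous logarithm on $\cU_N$.\\
(ii) Every continuous one satisfies $\det\Lambda=\det\Lambda_\Theta$ on
$\cB_n^p$.\\
(iii) Every one satisfies $\kappa_q(\Lambda)\ge(N+d)^{1/q-1}k$.
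\end{proposition}
\begin{proof}
(i) Write $\Theta=\Theta_0H(E)$. By Lemma \ref{PGlemma} and Corollary \ref{FUV},
$\cT_{\Theta_0}=\cF_{U,V}$ with $U,V\in\cU_{p+d}$. Let $\widehat E=\diag(E,0_n)$ and
let $\mu$ be the diffeomorphism $\cT_{H(\widehat E)}$ of $\cU_N$. The matrix
$H(\widehat E)$ carries the graph of $R$ to the graph of $\mu(R)$. It acts as
$H(E)$ on the pair (input, output), and as the identity on the pair (state, next
state). Hence $\mu(R)$ realizes $\cT_{H(E)}(G_R)$, and $\mu(\cB_n^p)=\cB_n^p$. So
$\Lambda_\Theta=\Lambda_{U,V}\circ\mu$ is an implementation. Replacing $E$ by $tE$,
$0\le t\le1$, in $\mu$ shows that $\det\Lambda_\Theta$ is homotopic to a constant
multiple of $\det$. It therefore has no continuous logarithm.

For Hermitian $h$, differentiation of (\ref{moebius}) gives
\begin{equation}\label{derivative}
 \mu(R)^*\frac{d}{dt}\mu(Re^{ith})\Big|_{t=0}=i\,\Delta^{-*}h\Delta^{-1},\qquad
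 \Delta=(I-\widehat E\widehat E^*)^{-1/2}(I+\widehat ER).
\end{equation}
The $q$-norm of this matrix is at most $\|\Delta^{-1}\|^2\|h\|_q$. Equality holds
for $h=xx^*$, where $x$ is a unit vector with $\|\Delta^{-*}x\|=\|\Delta^{-1}\|$.
With $Y=\widehat ER$ we have $YY^*=\widehat E\widehat E^*$, so
\[
 \Delta^{-1}\Delta^{-*}=(I+Y)^{-1}(I-YY^*)(I+Y)^{-*},
\]
which is the Hermitian part of $(I+Y)^{-1}(I-Y)$. Thus $\|\Delta^{-1}\|^2\le k$.
Equality holds when $Y=-(\widehat E\widehat E^*)^{1/2}$, and by the polar
decomposition this occurs for some $R\in\cU_N$. Since $\cB_n^p$ is dense, the
supremum of $\|\Delta^{-1}\|^2$ over $\cB_n^p$ is $k$. As $\Lambda_{U,V}$ is an
isometry, (i) follows.

(ii) If $\cT_\Theta(G_R)$ has degree $n+d$, then $\Lambda(R)$ and
$\Lambda_\Theta(R)$ are balanced realizations of the same function and have the
same determinant. It remains to see that such $R$ are dense. Since $\mu$ is a
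homeomorphism of $\cB_n^p$, we may assume that $\Theta$ is normalized, and use
(\ref{substdeg}) with $b(z)=z$. By Lemma \ref{PGlemma}, only the finitely many
poles $\zeta\in\TT$ of $\Theta$ can contribute to the sum. Replace $R$ by
$\diag(\eta I_p,I_n)R$, that is, $G$ by $\eta G$. For all but finitely many
$\eta\in\TT$ the matrices $I-\eta S_{22}(\zeta)G(\zeta)$ are all invertible, and
then the degree is $n+d$.

(iii) We may assume that $\Lambda$ is continuous. If $X,X'\in\cU_{N+d}$ and
$\lambda_j$ are the eigenvalues of $X^*X'$, then
\[
 |\det X'-\det X|\le\sum_j|\lambda_j-1|=\|X'-X\|_1\le(N+d)^{1-1/q}\|X'-X\|_q .
\]
Fix $R\in\cB_n^p$ and take $x$ as in (i). The path $Re^{itxx^*}$ has unit speed in
every Schatten norm. By (ii) and (\ref{derivative}), the derivative of
$\det\Lambda$ along it has modulus $\tr(\Delta^{-*}xx^*\Delta^{-1})=\|\Delta^{-1}\|^2$
at $t=0$. Now take the supremum over $R$.
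\end{proof}

\section{Nonexpansive mappings between unitary groups}\label{rigid}

For $q>1$, the bound in Proposition \ref{condition}(iii) does not exclude
$\kappa_q\le1$ when $E\neq0$. In this section we develop a different argument,
which makes no use of transfer functions.

Call a continuous mapping $f:\cU_N\to\cU_{N'}$ \emph{$q$-nonexpansive} if
\begin{equation}\label{short}
 \|f(\gamma(1))-f(\gamma(0))\|_q\le\int_0^1\|\gamma'(t)\|_q\,dt
\end{equation}
for every smooth path $\gamma$ in $\cU_N$.

\begin{lemma}\label{extend}
Every $\Lambda:\cB_n^p\to\cU_{N'}$ with $\kappa_q(\Lambda)\le1$ extends to a
$q$-nonexpansive mapping on $\cU_{p+n}$. Every $q$-nonexpansive mapping is
Lipschitz.
\end{lemma}
\begin{proof}
By the mean value inequality, $\Lambda$ satisfies (\ref{short}) for paths in
$\cB_n^p$. For any smooth path $\gamma$, Lemma \ref{avoid} provides $W_j\to I$ such
that the paths $W_j\gamma$, which have the same length as $\gamma$, lie in
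$\cB_n^p$. Hence (\ref{short}) holds whenever the endpoints of $\gamma$ lie in
$\cB_n^p$. Any two unitary matrices $R$, $R'$ are joined by a path $Re^{ith}$ with
$\|h\|\le\pi$, of length $\|h\|_q\le\frac\pi2\|R'-R\|_q$. So (\ref{short}) implies a
Lipschitz bound, and $\Lambda$ extends continuously to $\cU_{p+n}$. Using the paths
$W_j\gamma$ once more gives (\ref{short}) for the extension.
\end{proof}

For a unit vector $x$ and $\zeta\in\TT$, put $Z_x(\zeta)=I+(\zeta-1)xx^*$. The
following lemma identifies the shortest loops with nonzero determinant winding.
Shortest paths in unitarily invariant norms are studied in general in
\cite{ALV}; the case needed here has a direct proof.

\begin{lemma}\label{loop}
Let $q<\infty$, and let $\gamma:[0,2\pi]\to\cU_{N'}$ satisfy
$\gamma(0)=\gamma(2\pi)=I$ and $\|\gamma(t)-\gamma(t')\|_q\le|t-t'|$. If
$\det\gamma$ has positive winding number, then $\gamma(t)=Z_y(e^{it})$ for some
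unit vector $y$.
\end{lemma}
\begin{proof}
If $-1$ were never an eigenvalue of $\gamma(t)$, the trace of the principal
logarithm would be a continuous periodic logarithm of $\det\gamma$. So
$\gamma(t_0)y=-y$ for some $t_0$ and some unit vector $y$. The curve $\gamma(t)y$
runs on the unit sphere from $y$ to $-y$ and back, so its length is at least
$2\pi$. On the other hand,
\[
 \|\gamma'(t)y\|\le\|\gamma'(t)\|\le\|\gamma'(t)\|_q\le1
\]
almost everywhere. These must therefore be equalities almost everywhere. Since
$q<\infty$, the matrix $\gamma'(t)$ then has rank one and vanishes on $y^\perp$.
Consequently $\gamma(t)$ is the identity on $y^\perp$, so
$\gamma(t)=Z_y(\lambda(t))$ with $|\lambda'|\le1$. A positive winding number is
only possible if $\lambda(t)=e^{it}$.
\end{proof}

We shall use Wigner's theorem in the following form \cite{Geh}. Suppose that a
mapping $\phi$ from the rank-one orthogonal projections of $\CC^N$ into
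themselves satisfies $\tr\phi(\Pi)\phi(\Pi')=\tr\Pi\Pi'$. Then
$\phi(\Pi)=W\Pi^\tau W^*$ for all $\Pi$, where $W$ is unitary and $\tau$ is either
the identity or transposition.

\begin{theorem}\label{rigidity}
Let $1<q<\infty$, and let $f:\cU_N\to\cU_{N'}$ be $q$-nonexpansive. If $\det f$ has
no continuous logarithm, then $N'\ge N$ and there exist $U,V\in\cU_{N'}$ and
$\sigma\in\Sigma$ such that
\[
 f(R)=V\diag(I_{N'-N},R^\sigma)U^*\qquad\text{for all }R\in\cU_N .
\]
\end{theorem}
\begin{proof}
\emph{Circles.} The loops $\zeta\mapsto RZ_x(\zeta)$ are all freely homotopic, and
they represent a generator of $\pi_1(\cU_N)=\mathbb Z$. So $\det f$ has one and the
same nonzero winding number along all of them. After replacing $f$ by
$\overline f$ if necessary, this number is positive. Lemma \ref{loop} applies to
$f(R)^*f(RZ_x(e^{it}))$. It yields rank-one orthogonal projections $\Pi(R,x)$ with
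\begin{equation}\label{circle}
 f(RZ_x(\zeta))=f(R)\bigl(I+(\zeta-1)\Pi(R,x)\bigr),\qquad\zeta\in\TT .
\end{equation}

\emph{Tori.} Let $x\perp x'$ be unit vectors, and put $\Pi=\Pi(R,x)$,
$\Pi'=\Pi(R,x')$ and
\[
 g(\zeta,\eta)=f(R)^*f\bigl(RZ_x(\zeta)Z_{x'}(\eta)\bigr).
\]
Since $Z_x(\zeta)$ and $Z_{x'}(\eta)$ commute, (\ref{circle}) shows that $g$ is
affine in each variable separately. Hence, for some constant matrix $\Gamma$,
\begin{equation}\label{biaffine}
 g(\zeta,\eta)=I+(\zeta-1)\Pi+(\eta-1)\Pi'+(\zeta-1)(\eta-1)\Gamma .
\end{equation}
Take $\zeta=\eta=e^{it}$ and let $t\to0$. By (\ref{short}),
$\|\Pi+\Pi'\|_q\le\|xx^*+x'x'^*\|_q=2^{1/q}$. With $c=(\tr\Pi\Pi')^{1/2}$ we have
$\|\Pi+\Pi'\|_q^q=(1+c)^q+(1-c)^q$. As $q>1$, strict convexity forces $c=0$.
Therefore
\begin{equation}\label{orth}
 \Pi(R,x)\Pi(R,x')=0\qquad\text{for all $R$ and all }x\perp x'.
\end{equation}
Next put $\Pi'_\zeta=\Pi(RZ_x(\zeta),x')$. It is immediate from (\ref{circle}) that
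$\Pi(RZ_x(\zeta),x)=\Pi$. So (\ref{orth}), at the point $RZ_x(\zeta)$, gives
$\Pi\Pi'_\zeta=0$. Two applications of (\ref{circle}) now show that
\[
 g(\zeta,\eta)=\bigl(I+(\zeta-1)\Pi\bigr)\bigl(I+(\eta-1)\Pi'_\zeta\bigr)
 =I+(\zeta-1)\Pi+(\eta-1)\Pi'_\zeta .
\]
Comparison with (\ref{biaffine}) gives $\Pi'_\zeta=\Pi'+(\zeta-1)\Gamma$. This
matrix is Hermitian for $\zeta=-1$ and for $\zeta=i$. Thus $\Gamma$ and $i\Gamma$ are
both Hermitian, so $\Gamma=0$ and $\Pi(RZ_x(\zeta),x')=\Pi(R,x')$. Applying
(\ref{circle}) $N$ times, we conclude that
\begin{equation}\label{torus}
 f\Bigl(R\sum_j\zeta_jx_jx_j^*\Bigr)=f(R)\Bigl(I+\sum_j(\zeta_j-1)\Pi(R,x_j)\Bigr)
\end{equation}
for every orthonormal basis $x_1,\dots,x_N$ and all $\zeta_j\in\TT$.

\emph{The whole group.} By Rademacher's theorem, the Lipschitz mapping $f$ is
differentiable at some point $R_0$. Then
\[
 L(h)=-if(R_0)^*\frac{d}{dt}f(R_0e^{ith})\Big|_{t=0}
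\]
is real-linear in the Hermitian matrix $h$. By (\ref{torus}),
$L(\sum h_jx_jx_j^*)=\sum h_j\Pi(R_0,x_j)$, and by (\ref{orth}) the projections on
the right are mutually orthogonal. Hence $L(I)$ is a projection of rank $N$, whose
range contains that of every $\Pi(R_0,x)$. In particular $N'\ge N$. Moreover
$\tr L(h)^2=\tr h^2$, and polarization gives
\[
 \tr\Pi(R_0,x)\Pi(R_0,x')=|x^*x'|^2
\]
for all unit vectors $x$, $x'$. Identify the range of $L(I)$ with $\CC^N$ and apply
Wigner's theorem. We obtain an $N'\times N$ isometry $W$ with
$\Pi(R_0,x)=W(xx^*)^\tau W^*$. By (\ref{torus}) and the spectral theorem,
\[
 f(R_0X)=f(R_0)\bigl(I-WW^*+WX^\tau W^*\bigr),\qquad X\in\cU_N .
\]
Complete $W$ to a unitary matrix and substitute $X=R_0^*R$. This exhibits $f(R)$
as a unitary product applied to $R^\tau$. Undoing the possible complex
conjugation finishes the proof.
\end{proof}

\section{Connection between nonexpansive implementations and the mappings
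$\cT_\Theta$}\label{connection}

We first deal with mappings that are already known to be linear fractional.

\begin{theorem}\label{mainLFT}
Let $\Theta$ be a rational $J$-inner function of degree $d$, with no restriction on
its poles. Fix $n\ge0$ and $1\le q<\infty$. The following are equivalent.\\
(i) $\Theta$ is normalized.\\
(ii) $\cT_\Theta=\cF_{U,V}$ on $\cL^p$ for some $U,V\in\cU_{p+d}$.\\
(iii) $\cT_\Theta=\cF_{U,V}$ on $\cL^p$ for unitary $U$, $V$ of some size.\\
(iv) The restriction of $\cT_\Theta$ to $\cL_n^p$ has an implementation $\Lambda$ of
order $n+d$ with $\kappa_q(\Lambda)\le1$.\\
Whether or not these conditions hold, the implementations $\Lambda$ of order $n+d$
of $\cT_\Theta$ on $\cL_n^p$ satisfy
\begin{equation}\label{sharp}
 \min_\Lambda\ \kappa_1(\Lambda)=\frac{1+\|E(\Theta)\|}{1-\|E(\Theta)\|}.
\end{equation}
\end{theorem}
\begin{proof}
Formula (\ref{sharp}) follows from parts (i) and (iii) of Proposition
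\ref{condition}. Let $S$ be given by (\ref{PG}), so that $\cT_\Theta=\cR_S$ and
$\deg S=d$. Corollary \ref{FUV} shows that (i) implies (ii), and (ii) clearly
implies (iii) and (iv). If (iii) holds, then $\cR_S=\cR_{S'}$ with
$S'_{22}(\infty)=0$. Here $S_{21}$ is invertible, and so is $S_{12}$, because
$S_{12}^*S_{12}=I-S_{22}^*S_{22}$ on $\TT$. Lemma \ref{unique} gives
$S_{22}=S'_{22}$, and (i) follows.

Assume (iv). If $q>1$, extend $\Lambda$ to a mapping $f$ by Lemma \ref{extend}. By
Proposition \ref{condition} and continuity, $\det f=\det\Lambda_\Theta$ on
$\cU_{p+n}$, and this function has no continuous logarithm. By Theorem
\ref{rigidity}, $f$ is an isometry in every Schatten norm. So
$\kappa_1(\Lambda)\le1$ in all cases, and (\ref{sharp}) gives $E(\Theta)=0$.
\end{proof}

\begin{remark}
A $J$-inner function of degree one that is analytic on the closed disk has the
form $\widehat\Theta(u,v,w)M$ with $M$ constant and $J$-unitary
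\cite[Prop.~5.2]{HOP}. By Lemma \ref{normalize} it is normalized exactly when
$M=\diag(P,Q)$. The classification in \cite[Thm.~6.4]{HOP} is thus the implication
(ii)$\Rightarrow$(i) for these functions. The equivalence of (i)--(iii) belongs to
the algebraic theory of \cite{AG,Kh,MO}. The new statements are
(iv)$\Rightarrow$(i) and (\ref{sharp}).
\end{remark}

We now come to the main result, in which neither the mapping nor its
implementation is assumed to have any algebraic form.

\begin{theorem}\label{main}
Let $1<q<\infty$, $p\ge1$ and $n,m\ge0$, with $(n,p)\ne(1,1)$. For a mapping
$\cF:\cL_n^p\to\cL_m^p$ the following are equivalent.\\
(i) $\cF$ is essential and has an implementation $\Lambda$ of order $m$ with
$\kappa_q(\Lambda)\le1$.\\
(ii) There exist $\sigma\in\Sigma$, a scalar inner function $b$ with $b(0)=0$, and a
normalized $J$-inner function $\Theta$ without poles on $\TT$, such that
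$m=\deg\Theta+n\deg b$ and
\[
 \cF(G)=\cT_\Theta(G^\sigma\circ b),\qquad G\in\cL_n^p .
\]
In that case every implementation as in (i) is a unitary product applied to $R$,
$R^\top$, $\overline R$ or $R^*$.
\end{theorem}
\begin{proof}
Assume (ii). By Lemma \ref{PGlemma} and Proposition \ref{subst}, $\cF$ has an
implementation of order $m$ which is a unitary product applied to $R^\sigma$. Its
condition number is $1$. Moreover $\delta\circ\cF$ is a constant multiple of $\delta$
or $\overline\delta$, so $\cF$ is essential.

Assume (i), put $N=p+n$, and extend $\Lambda$ to $f$ by Lemma \ref{extend}. On
$\cB_n^p$ we have $\det f(R)=\delta(\cF(G_R))$. A continuous logarithm of $\det f$
would be constant on the connected orbits (\ref{orbit}), and it would induce a
continuous logarithm of $\delta\circ\cF$. So there is none, and Theorem
\ref{rigidity} applies. This proves the last assertion. After replacing $\cF$ by
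$G\mapsto\cF(G^\sigma)$, we may assume that $f$ is a unitary product.

By Lemma \ref{AG}, $f=\Lambda_K$. The matrix $K$ is minimal, because $\cF$ takes its
values in $\cL_m^p$. Its transfer function $\widetilde S\in\cL_m^{p+N}$ satisfies
$\widetilde S_{22}(\infty)=0$ and
\[
 \cF(G_R)=\cR_{\widetilde S}(R),\qquad R\in\cB_n^p .
\]
An essential mapping is not constant, so $\widetilde S_{12}\not\equiv0$ and
$\widetilde S_{21}\not\equiv0$. We claim that
\begin{equation}\label{split}
 \widetilde S=\diag(S,\varphi I_n),\qquad S\in\cL^{2p},\quad\varphi\in\cL^1,\quad
 \varphi(\infty)=0 .
\end{equation}

For $n=0$ this holds with $\varphi=1/z$, so let $n\ge1$. For $\widehat T$ as in
(\ref{orbit}) we have $\cR_{\widetilde S}(\widehat TX\widehat T^*)=\cR_{\widetilde S}(X)$
on $\cB_n^p$, and hence on $\cU_N$ by continuity. The left side is the Redheffer
transformation of $\diag(I_p,\widehat T^*)\,\widetilde S\,\diag(I_p,\widehat T)$. Lemma
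\ref{unique} therefore gives
\begin{equation}\label{invariance}
 \widehat T^*\widetilde S_{22}\widehat T=\widetilde S_{22},\qquad
 \widetilde S_{12}\widehat TX\widehat T^*\widetilde S_{21}=\widetilde S_{12}X\widetilde S_{21}
\end{equation}
for all $T\in\cU_n$ and $X\in\CC^{N\times N}$. By the first identity,
$\widetilde S_{22}=\diag(s,\varphi I_n)$ with $s$ of size $p\times p$ and $\varphi$
scalar. Accordingly, write
\[
 \widetilde S=\mat{\widetilde S_{11}&a&a'\\c&s&0\\c'&0&\varphi I_n}.
\]
Take $T=-I_n$ in the second identity of (\ref{invariance}). This gives $aYc'=0$ and
$a'Y'c=0$ for all constant matrices $Y$, $Y'$ of the appropriate sizes. So $a=0$ or
$c'=0$, and $a'=0$ or $c=0$. Suppose that $(a',c')\ne(0,0)$. Since $\widetilde S_{12}$
and $\widetilde S_{21}$ are nonzero, it follows that
\[
 a=0,\qquad c=0,\qquad a'\ne0,\qquad c'\ne0 .
\]
Let $\alpha$ be a nonzero row of $a'$ and $\beta$ a nonzero column of $c'$. By
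(\ref{invariance}), $\alpha TYT^*\beta=\alpha Y\beta$ for all $Y\in\CC^{n\times n}$.
This says that the rank-one matrix $\beta\alpha$ commutes with all $T\in\cU_n$. Hence
$n=1$, and so $p>1$ by assumption. Because $a=0$, the matrix $s(1)$ is unitary.
Choose $R'\in\cB_1^{p-1}$ and put
\[
 R=\diag(s(1)^*,1)\,\diag(1,R')\in\cB_1^p .
\]
Then $\widetilde S_{22}(1)R$ fixes the first standard basis vector. By Lemma
\ref{AG}(ii), $\deg\cF(G_R)<m$, which is a contradiction. Thus $a'=0$ and $c'=0$, and
(\ref{split}) is proved.

The function $b=1/\varphi$ is inner, $b(0)=0$, and $m=\deg S+n\deg b$. By
(\ref{substid}), $\cF(G)=\cR_S(G\circ b)$. Suppose that $\|S_{22}(\zeta)\|=1$ for some
$\zeta\in\TT$. Then $S_{22}(\zeta)X$ has the eigenvalue $1$ for some $X\in\cU_p$.
Multiplying any element of $\cL_n^p$ by a suitable unitary constant, we find
$G\in\cL_n^p$ with $G(b(\zeta))=X$. Then (\ref{substdeg}) gives $\deg\cF(G)<m$, again a
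contradiction. So $\|S_{22}\|<1$ on $\TT$, and $S_{21}$ is invertible there. By Lemma
\ref{PGlemma}, $\cR_S=\cT_\Theta$ for a $J$-inner function $\Theta$ of degree $\deg S$
without poles on $\TT$. It is normalized because $S_{22}(\infty)=0$.
\end{proof}

\begin{remark}
None of the hypotheses can be omitted. Note that the mappings in (ii) are
injective.

(a) Constant mappings have implementations with $\kappa_q=0$. They are not
essential.

(b) Let $q=1$ and $n+p>1$, and fix $G_0\in\cL_m^p$ with balanced realization $R_0$.
The mapping $G\mapsto\diag(\delta(G),I_{p-1})G_0$ is essential but not injective. Its
implementation $R\mapsto\diag(\det R,I)R_0$ has $\kappa_1\le1$.

(c) Let $q=\infty$. The mapping $G\mapsto z^{-1}G^2$, from $\cL_n^p$ to
$\cL_{2n+p}^p$, is not injective. Its cascade realization is obtained by permuting
the rows and columns of $\diag(R,R)$. So it is essential, and $\kappa_\infty=1$.

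(d) Let $n=p=1$. The isometry
$\left[\begin{smallmatrix}D&C\\B&A\end{smallmatrix}\right]\mapsto
\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ implements an essential
mapping $\cF$ of $\cL_1^1$ into itself, with $\cF(G)(\infty)=A=\delta(G)\overline D$.
In (ii), $m=n=1$ forces $\Theta$ to be constant, so $\cF(G)(\infty)$ would depend on
$D$ alone.
\end{remark}

\section{Consequences for the tangential Schur algorithm}\label{schur}

Let $\Theta$ be $J$-inner of degree $d$ without poles on $\TT$. The set
$\cT_\Theta(\cL_n^p)$ does not change when $\Theta$ is multiplied on the right by a
$J$-unitary constant, so we may take $\Theta$ to be normalized. By (\ref{substdeg})
this set lies in $\cL_{n+d}^p$. For the functions $\Theta$ used in \cite{HOP} and
\cite{MO}, it is the set of all solutions of degree $n+d$ of an interpolation
problem. We now compare $\cT_\Theta$ with all other parametrizations of the same
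set.

\begin{theorem}\label{bijection}
Let $\Theta$ be a normalized $J$-inner function of degree $d$ without poles on $\TT$.
Let $1<q<\infty$ and $(n,p)\ne(1,1)$. A bijection $\cF:\cL_n^p\to\cT_\Theta(\cL_n^p)$
has an implementation of order $n+d$ with $\kappa_q\le1$ if and only if
\begin{equation}\label{symmetries}
 \cF(G)(z)=\cT_{\Theta(z)}\bigl(Q\,G^\sigma(\rho z)P^*\bigr)
\end{equation}
for some $P,Q\in\cU_p$, $\rho\in\TT$ and $\sigma\in\Sigma$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{main}, applied to $\Theta\diag(P,Q)$ and
$b(z)=\rho z$.

For necessity, we first examine $\cT_{\Theta(z)}$ for a fixed large $z$. With $S$ as
in (\ref{PG}) and $s=-S_{22}(z)$, a strict contraction, we have
\begin{align*}
 \cT_{\Theta(z)}(X)&=S_{11}(z)+S_{12}(z)\,X(I+sX)^{-1}S_{21}(z),\\
 \cT_{H(s)}(X)&=(I-s^*s)^{-1/2}\bigl(s^*+(I-s^*s)X(I+sX)^{-1}\bigr)(I-ss^*)^{1/2},
\end{align*}
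and $S_{12}(z)$, $S_{21}(z)$ are invertible. So on the compact set $\Omega$ of all
$p\times p$ contractions,
\begin{equation}\label{affine}
 \cT_{\Theta(z)}=\alpha_z\circ\cT_{H(s)}
\end{equation}
with an invertible affine mapping $\alpha_z$. In particular $\cT_{\Theta(z)}$ is a
homeomorphism of $\Omega$ onto its image.

Now let $\cF$ have an implementation with $\kappa_q\le1$. Then $\cF$ is continuous.
By (\ref{affine}) and the description of convergence in Section \ref{prelim},
$\cT_\Theta^{-1}\circ\cF$ is a continuous bijection of the manifold $\cL_n^p$. By
invariance of domain it is a homeomorphism. Since $\cT_\Theta$ is implemented by a
unitary product, $\delta\circ\cF$ is a constant multiple of
$\delta\circ\cT_\Theta^{-1}\circ\cF$. Hence $\cF$ is essential. Theorem \ref{main} gives
$\cF(G)=\cT_\Psi(G^\sigma\circ b)$, with $\Psi$ normalized and without poles on $\TT$.

For $|z|>1$, the closure of $\{G(z):G\in\cL_n^p\}\subset\Omega$ contains $\cU_p$. To
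see this, let $r\uparrow1$ in
\[
 G(z)=X\diag\Bigl(\Bigl(\frac{rz-1}{z-r}\Bigr)^{n},I_{p-1}\Bigr),\qquad X\in\cU_p .
\]
The extreme points of $\Omega$ are the unitary matrices, and $\cT_{H(s)}$ permutes both
$\Omega$ and $\cU_p$. So for large $z$, by (\ref{affine}), the closed convex hull of
$\{\cT_\Theta(G)(z):G\in\cL_n^p\}$ is $\alpha_z(\Omega)$, and its set of extreme points
is $\cT_{\Theta(z)}(\cU_p)$. Since $|b(z)|>1$, the same argument applies to
$\{\cT_\Psi(G^\sigma\circ b)(z):G\in\cL_n^p\}$. The two sets coincide because $\cF$ is
onto. Therefore
\[
 \cT_{\Psi(z)}(\cU_p)=\cT_{\Theta(z)}(\cU_p)\qquad\text{for all large }z .
\]
Hence, for $X\in\cU_p$, the rational function $Y=\cT_{\Theta^{-1}\Psi}(X)$ is well
defined and unitary for all large $z$. There $Y^*=Y^{-1}$ is both analytic and
anti-analytic, so $Y$ is constant. Evaluation at $z=1$ gives $Y=\cT_M(X)$, where
$M=\Theta(1)^{-1}\Psi(1)$ is $J$-unitary.

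Thus $\cT_\Psi=\cT_{\Theta M}$ on $\cU_p$. By Lemma \ref{unique} this holds on $\cL^p$,
and $E(\Theta M)=E(\Psi)=0$. Lemma \ref{normalize} gives $M=\diag(P,Q)$, so
$\cF(G)=\cT_\Theta(Q(G^\sigma\circ b)P^*)$. By (\ref{substdeg}) this function has degree
$d+n\deg b$. If $n\ge1$, it follows that $\deg b=1$, that is, $b(z)=\rho z$. If $n=0$,
the choice of $b$ is irrelevant.
\end{proof}

By \cite[Props.~5.3 and 5.4]{HOP}, the transformation $\cT_{\widehat\Theta(u,v,w)}$ maps
$\cL_n^p$ onto the set
\[
 \mathcal I=\{\widehat G\in\cL_{n+1}^p:\ \widehat G(1/\overline w)u=v\}.
\]
We arrive at a version of \cite[Thm.~6.4]{HOP} whose hypotheses mention neither a
linear fractional transformation nor a unitary product.

\begin{corollary}\label{schurstep}
Let $\|u\|=1$, $\|v\|<1$, $|w|<1$, $1<q<\infty$ and $(n,p)\ne(1,1)$. A bijection from
$\cL_n^p$ onto $\mathcal I$ has an implementation of order $n+1$ with $\kappa_q\le1$ if
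and only if it is of the form (\ref{symmetries}) with $\Theta=\widehat\Theta(u,v,w)$.
\end{corollary}

Finally, formula (\ref{sharp}) gives the cost of other normalizations. The atlas of
\cite{ABG} uses elementary factors with $\Theta(1)=I_{2p}$. For $w=0$ these are
\[
 \Theta(z)=I_{2p}+\frac{z-1}{1-\|v\|^2}\mat{u\\v}\mat{u\\v}^*J,\qquad\text{so that}\qquad
 \Theta_1^{-1}\Theta_2=-\frac{z-1}{z-\|v\|^2}\,uv^* .
\]
Hence $E(\Theta)=-uv^*$, and the best implementation of order $n+1$ of such a step has
\[
 \kappa_1=\frac{1+\|v\|}{1-\|v\|}.
\]
By Proposition \ref{condition}(iii), for fixed $n$ and $p$ its condition number tends
to infinity in every Schatten norm as $\|v\|\to1$, whichever implementation of order
$n+1$ is used. The normalized step solves the same interpolation problem with
condition number one for all $\|v\|<1$.

\end{document}
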